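# Faithful Interpretations from Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piermont and Zuazo-Garin show that every reflexive and transitive preference over bets on statements has a faithful subjective state-space. They also show that there is a maximal one, that there is a minimal one when contingencies fall into finitely many equivalence classes, and that anything between two faithful state-spaces is faithful. We prove these results in about a page, without Zorn's lemma and without irreducible or prime filters. For reflexive and transitive preferences on an arbitrary language, the same argument gives a necessary and sufficient condition for a minimal faithful state-space to exist.

## 1 Introduction

A decision maker (DM) who reasons imperfectly may still act as though she had a state-space in mind. Piermont and Zuazo-Garin (2026), henceforth PZ, show how to recover it from her bets. They say that she perceives $\Phi$ to imply $\Psi$ when adding the winning conditions $\Phi$ never changes the value of a bet that already pays on $\Psi$. Their main results are two theorems about reflexive and transitive preferences. The first says that perceived implication can be represented faithfully by inclusion of events. The second describes how far this representation is unique.

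PZ take as states certain irreducible or prime filters, which they obtain from Zorn's lemma. This note proves both theorems, with the same hypotheses and conclusions, by asking only what a *counterexample* to an implication can look like.

Suppose the DM does not perceive that $\Gamma$ implies $\Psi$. A faithful model must then contain a state where $\Gamma$ is true and $\Psi$ is false. One such state is always available: declare true exactly what she perceives to follow from $\Gamma$. This gives existence. If every strict strengthening of $\Gamma$ does imply $\Psi$, then this state is the *only* possible counterexample, so every faithful model contains it. With finitely many equivalence classes, any failed premise can be strengthened until this happens. This gives the minimal model.

*Example 1.* There are three statements, $a$, $b$ and $c$. The DM values a bet that pays $x$ on a nonempty set $\Phi$ of them at $x\cdot\min\{|\Phi|,2\}$. She welcomes a second winning condition but ignores a third. Hence she perceives that $\Phi$ implies $\Psi$ exactly when $\Phi=\Psi$ or $|\Psi|\ge2$.

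In particular, $\{a,b\}$ does not imply $\{b\}$. One counterexample is the state where only the consequences of $\{a,b\}$ hold. A model can do without that state, because the state where only the consequences of $\{a\}$ hold serves equally well. The premise $\{a\}$ cannot be strengthened further, and no faithful model can do without this second state. $\square$

Section 2 gives the definitions and states PZ's two theorems. Section 3 determines when a minimal model exists in the absence of finiteness. Section 4 compares the proofs and credits earlier ideas. The theorems are proved in the Appendix.

## 2 Identifying the State-Space

Let $\mathcal L$ be any set of statements. Its nonempty subsets are called *contingencies*, and $\mathcal K$ is the set of them. A *bet* $x_\Phi$, with $x\in\mathbb R_+$ and $\Phi\in\mathcal K$, pays $x$ if some statement in $\Phi$ is true and nothing otherwise. The DM has a preference $\succcurlyeq$ over bets, with indifference $\sim$. Definitions 1–3 and Theorems 1–2 are PZ's.

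**2.1 Subjective Implication.** We use a turnstile for the implications revealed by $\succcurlyeq$.

**Definition 1.** Write $\Phi\vdash\Psi$, read "$\Phi$ implies $\Psi$," if
$$x_{\Psi\cup\Gamma}\sim x_{\Phi\cup\Psi\cup\Gamma}\qquad\text{for all }x\in\mathbb R_+,\ \Gamma\in\mathcal K.$$
A contingency is **null** if it implies every contingency.

Two contingencies are *equivalent* if each implies the other. We call $\Phi$ *strictly stronger* than $\Psi$ if $\Phi\vdash\Psi$ and $\Psi\nvdash\Phi$.

**2.2 Representation.** An *interpretation of uncertainty* (IOU) consists of a set $W$ of states, possibly empty, and a map $t:\mathcal K\to2^W$ saying where each contingency is true.

**Definition 2.** An IOU $(W,t)$ is **faithful** to $\succcurlyeq$ if, for all $\Phi,\Psi\in\mathcal K$:

- (F1) $t(\Phi)\subseteq t(\Psi)$ if and only if $\Phi\vdash\Psi$;
- (F2) $t(\Phi)=\varnothing$ if and only if $\Phi$ is null;
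- (F3) each $w\in t(\Phi)\cap t(\Psi)$ lies in $t(\Gamma)$ for some $\Gamma$ that implies both $\Phi$ and $\Psi$.

**Theorem 1.** *Every reflexive and transitive $\succcurlyeq$ has a faithful IOU.*

The counterexamples that the proof needs are the sets of consequences
$${\uparrow}\Gamma=\{\Lambda\in\mathcal K\mid\Gamma\vdash\Lambda\}.$$

**2.3 Uniqueness.** The *description* of a state $w$ is $D(w)=\{\Phi\in\mathcal K\mid w\in t(\Phi)\}$. The *family* of an IOU is the set $\{D(w)\mid w\in W\}$ of its descriptions.

**Definition 3.** One IOU **extends** another if the family of the first contains the family of the second. A faithful IOU is **maximal** if it extends every faithful IOU, and **minimal** if every faithful IOU extends it.

**Theorem 2.** *For every reflexive and transitive $\succcurlyeq$:*

1. *A maximal faithful IOU exists.*
2. *If there are finitely many equivalence classes of contingencies, a minimal faithful IOU exists.*
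3. *An IOU that extends a faithful IOU, and is extended by a faithful IOU, is faithful.*

*Any two maximal IOUs, and any two minimal IOUs, differ only by relabeling and duplicating states.*

*Example 1 (continued).* The maximal IOU has five descriptions: ${\uparrow}\{a\}$, ${\uparrow}\{b\}$, ${\uparrow}\{c\}$, ${\uparrow}\{a,b\}$ and $\varnothing$. The minimal IOU has the first three. The last two may be added independently, so there are four faithful families. $\square$

## 3 Minimality Without Finiteness

This section is not needed for Theorems 1 and 2. Their proof uses finiteness once, to strengthen a premise as far as possible. Isolating that step gives an exact criterion.

**Definition 4.** A contingency $\Gamma$ is **critical** if, for some $\Lambda$, we have $\Gamma\nvdash\Lambda$ while every contingency strictly stronger than $\Gamma$ implies $\Lambda$.

**Theorem 3.** *For every reflexive and transitive $\succcurlyeq$:*

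1. *The descriptions common to all faithful IOUs are exactly the sets ${\uparrow}\Gamma$ with $\Gamma$ critical.*
2. *A minimal faithful IOU exists if and only if, whenever $\Phi\nvdash\Psi$, some critical $\Gamma$ satisfies $\Gamma\vdash\Phi$ and $\Gamma\nvdash\Psi$.*

The next example shows that the criterion can fail. It also shows that PZ's choice of states cannot be justified without some form of the axiom of choice.

*Example 2.* Let $\mathcal L=\mathbb N$, where $n$ stands for "ticket $n$ is drawn." The DM disregards finite sets of tickets: $x_\Phi\succcurlyeq y_\Psi$ if and only if $x\ge y$ and $\Psi\setminus\Phi$ is finite. This preference is reflexive and transitive, and $\Phi\vdash\Psi$ exactly when $\Phi\setminus\Psi$ is finite.

If $\Gamma\nvdash\Lambda$, take every second element of $\Gamma\setminus\Lambda$. The resulting set is strictly stronger than $\Gamma$ and still does not imply $\Lambda$. So nothing is critical. Since $\mathbb N\nvdash\{1\}$, there is no minimal faithful IOU.

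In this example, a state of PZ's canonical IOU is a proper filter of subsets of $\mathbb N$ that contains the cofinite sets and is not the intersection of two strictly larger proper filters. Such a filter contains $A$ or $\mathbb N\setminus A$ for every $A\subseteq\mathbb N$. Otherwise, adjoining each of these sets in turn would generate two strictly larger proper filters whose intersection is the original one. Every canonical state is therefore a nonprincipal ultrafilter on $\mathbb N$. Zermelo–Fraenkel set theory without choice (ZF), if consistent, does not prove that such an ultrafilter exists (Feferman, 1965). So ZF cannot prove that the canonical IOU has even one state. All the proofs in the Appendix are carried out in ZF. $\square$

## 4 Relation to the Literature

The closest work is PZ itself, which contains the only earlier proof of the two theorems that we know. That proof draws on seven lemmas. It passes to a quotient order, enlarges filters to irreducible ones by Zorn's lemma, and treats one class of preferences separately using meets, covers and prime filters. For minimality, it writes an irreducible filter as a finite intersection and argues by induction. Lemma 6 below replaces all of these steps. PZ's prime filters have a second use: under an additional hypothesis they yield an IOU with $t(\Phi\cup\Psi)=t(\Phi)\cup t(\Psi)$. That is their Theorem 4, a separate result which we do not reprove.

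We keep several of PZ's ingredients, and prove them again for completeness. These are the calculation in Lemma 4, the observation that a nonempty description in a faithful IOU is a filter, the maximal state-space, and the idea behind Theorem 2(3). PZ also describe the states ${\uparrow}\Gamma$ in an example, for finite languages, although their proof builds its state-space differently.

The order-theoretic ideas also have precedents. Using the sets ${\uparrow}\Gamma$ as points is the folklore embedding of a partial order in a power set, and we claim no novelty for it. Egrot (2016) recalls this embedding, and his Theorem 2.7 relates representations by sets to separating families of filters, much as Lemma 5 does. Bezhanishvili and Holliday (2020) avoid choice in Stone duality by using all proper filters in place of ultrafilters.

In a finite partial order, our critical elements form the *base* of Lascoux and Schützenberger (1996), the smallest subset on which the order can be tested; see Pons (2013, Section 1.2.4). In a finite lattice they are the join-irreducible elements. What we add is the observation that (F3) forces ${\uparrow}\Gamma$, for critical $\Gamma$, into every faithful IOU, whether or not the language is finite. This gives both the short proof of minimality and Theorem 3. None of the works cited here is relied on in the Appendix.

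## A Proofs

Throughout, $\succcurlyeq$ is reflexive and transitive.

**A.1 Preliminaries.**

**Lemma 4.** *The relation $\vdash$ is reflexive and transitive.*

*Proof.* Reflexivity follows from that of $\sim$. If $\Phi\vdash\Psi$ and $\Psi\vdash\Lambda$, then for all $x$ and $\Gamma$,
$$x_{\Lambda\cup\Gamma}\sim x_{\Psi\cup\Lambda\cup\Gamma}\sim x_{\Phi\cup\Psi\cup\Lambda\cup\Gamma}\sim x_{\Phi\cup\Lambda\cup\Gamma}.$$
The outer steps use $\Psi\vdash\Lambda$ and the middle step uses $\Phi\vdash\Psi$. Hence $\Phi\vdash\Lambda$. ∎

We next restate faithfulness in terms of descriptions. Call $D\subseteq\mathcal K$ *coherent* if:

- (C1) whatever is implied by a member of $D$ is in $D$;
- (C2) no member of $D$ is null;
- (C3) any two members of $D$ are implied by a single member of $D$.

Call $D$ a *counterexample* to $(\Phi,\Psi)$ if $\Phi\in D$ and $\Psi\notin D$. A family of subsets of $\mathcal K$ is *separating* if it contains a counterexample to $(\Phi,\Psi)$ whenever $\Phi\nvdash\Psi$.

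**Lemma 5.** *An IOU is faithful if and only if its descriptions are coherent and its family is separating.*

*Proof.* Imposed on every description, (C1) is the "if" half of (F1), (C2) is the "if" half of (F2), and (C3) is (F3). Separation is the "only if" half of (F1). The remaining half of (F2) follows from (F1), since $\varnothing\subseteq t(\Psi)$ for every $\Psi$. ∎

Any family $\mathcal D$ of subsets of $\mathcal K$ is itself an IOU: take $W=\mathcal D$ and $t(\Phi)=\{D\in\mathcal D\mid\Phi\in D\}$. Each state is then its own description.

**A.2 Counterexamples.**

**Lemma 6.** *Suppose $\Gamma\nvdash\Psi$.*

*(i) The set ${\uparrow}\Gamma$ is a coherent counterexample to $(\Gamma,\Psi)$.*

*(ii) If everything strictly stronger than $\Gamma$ implies $\Psi$, it is the only one, and so it is a description in every faithful IOU.*

*Proof.* (i) The set ${\uparrow}\Gamma$ contains $\Gamma$ and omits $\Psi$. Transitivity gives (C1). A null member would then put $\Psi$ in the set, so (C2) holds. The member $\Gamma$ witnesses (C3).

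(ii) Let $D$ be a coherent counterexample to $(\Gamma,\Psi)$. By (C1), ${\uparrow}\Gamma\subseteq D$. Conversely, let $\Lambda\in D$. By (C3), some $\Delta\in D$ implies both $\Gamma$ and $\Lambda$. Since $\Psi\notin D$, (C1) gives $\Delta\nvdash\Psi$, so $\Delta$ is not strictly stronger than $\Gamma$. Therefore $\Gamma\vdash\Delta\vdash\Lambda$. This proves $D={\uparrow}\Gamma$. The last assertion follows from Lemma 5. ∎

*Proof of Theorem 1.* The family $\mathcal C$ of all coherent sets is separating by Lemma 6(i). It is therefore a faithful IOU by Lemma 5. ∎

*Proof of Theorem 2.* (1) By Lemma 5, the faithful IOU $\mathcal C$ contains the family of every faithful IOU.

(2) Let $\mathcal N\subseteq\mathcal C$ consist of the descriptions common to all faithful IOUs. Every faithful IOU extends $\mathcal N$, so by Lemma 5 it suffices to show that $\mathcal N$ is separating.

Suppose $\Phi\nvdash\Psi$, and consider the contingencies that imply $\Phi$ but not $\Psi$. They include $\Phi$ and fall into finitely many equivalence classes, so we can pick one, $\Gamma$, such that none of them is strictly stronger. Anything strictly stronger than $\Gamma$ still implies $\Phi$, and so must imply $\Psi$. By Lemma 6(ii), ${\uparrow}\Gamma\in\mathcal N$. This set contains $\Phi$ and omits $\Psi$.

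(3) The descriptions of the IOU are coherent because they occur in a faithful IOU. Its family is separating because it contains the family of a faithful IOU. Apply Lemma 5.

Finally, two maximal IOUs extend each other, as do two minimal ones, so they have the same family. Every IOU arises from its family by relabeling and duplicating states, since $w\mapsto D(w)$ is onto the family and preserves which contingencies are true. ∎

**A.3 Minimality Without Finiteness.**

*Proof of Theorem 3.* Define $\mathcal C$ and $\mathcal N$ as above; neither definition uses finiteness.

(1) If $\Gamma$ is critical, then ${\uparrow}\Gamma\in\mathcal N$ by Lemma 6(ii). Conversely, let $D\in\mathcal N$. Then $\mathcal C\setminus\{D\}$ is not faithful. By Lemma 5, there are $\Gamma\nvdash\Lambda$ such that no coherent set other than $D$ is a counterexample to $(\Gamma,\Lambda)$. Lemma 6(i) gives $D={\uparrow}\Gamma$.

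Now suppose $\Delta\vdash\Gamma$ and $\Delta\nvdash\Lambda$. The set ${\uparrow}\Delta$ is coherent by Lemma 6(i), and it is a counterexample to $(\Gamma,\Lambda)$. So ${\uparrow}\Delta=D={\uparrow}\Gamma$, which gives $\Gamma\vdash\Delta$. Hence everything strictly stronger than $\Gamma$ implies $\Lambda$, and $\Gamma$ is critical.

(2) A faithful IOU is minimal exactly when its family is $\mathcal N$. By Lemma 5, such an IOU exists exactly when $\mathcal N$ is separating. By part (1), this is the stated condition. ∎

## References

Bezhanishvili, N., and W. H. Holliday (2020). "Choice-free Stone duality." *Journal of Symbolic Logic* 85, 109–148. arXiv:2112.06859.

Egrot, R. (2016). "Representable posets." *Journal of Applied Logic* 16, 60–71. arXiv:1603.04972.

Feferman, S. (1965). "Some applications of the notions of forcing and generic sets." *Fundamenta Mathematicae* 56, 325–345.

Lascoux, A., and M.-P. Schützenberger (1996). "Treillis et bases des groupes de Coxeter." *Electronic Journal of Combinatorics* 3(2), R27.

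Piermont, E., and P. Zuazo-Garin (2026). "Failures of Contingent Thinking." arXiv:2007.07703, version dated January 26, 2026; first posted July 2020.

Pons, V. (2013). "Combinatoire algébrique liée aux ordres sur les permutations." Doctoral thesis. arXiv:1310.1805.
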